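\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\upshape(\roman*),itemsep=1pt}

\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\yy}{\mathbf y}
\newcommand{\zz}{\mathbf z}
\newcommand{\ee}{\mathbf e}
\newcommand{\mm}{\mathbf m}
\newcommand{\rr}{\mathbf r}
\newcommand{\DD}{\mathbf D}
\newcommand{\EE}{\mathbf E}
\newcommand{\FF}{\mathbf F}
\newcommand{\TT}{\mathcal T}
\newcommand{\MM}{\mathcal M}
\newcommand{\II}{\mathcal I}
\newcommand{\GG}{\mathcal G}
\newcommand{\bed}{\mathrm b}
\DeclareMathOperator{\osc}{osc}
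\DeclareMathOperator{\dist}{dist}

\title{A multilevel method for grounded ice sheets on extruded meshes: bounds uniform in the regularization, the aspect ratio and piecewise constant basal friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of solving the nonlinear Stokes equations of ice-sheet flow is examined. We consider grounded ice over a rectangular footprint, with a spline bed and a positive spline thickness, both scaled by an aspect ratio $\delta$. A no-slip condition holds on part of the boundary. The basal friction coefficient is constant, up to a fixed factor, on the squares of a fixed coarse grid and may jump arbitrarily between them. The equations are discretized with $Q_2P_0$ elements on extruded meshes whose elements may be arbitrarily flat. We construct a multilevel iteration that costs $O(N)$ operations per step on $N$ elements. The velocity error decreases geometrically until it reaches a prescribed fraction of an oscillation term. For regular solutions this term is of first order in the horizontal mesh size and, for Glen's law, of any order below one in the vertical. Cost and rate are independent of $\delta$, the mesh, the friction values, the load and the regularization parameter, which may be zero. No assumption is made on the viscosity of the solution or of the iterates.
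\end{abstract}

\section{Introduction}\label{sec:intro}
Ice creeps as a shear-thinning fluid. Its velocity $\uu$ solves the Stokes equations with the viscosity
\begin{equation}\label{eq:visc}
 \nu=\nu_0(\varepsilon^2+|\DD\uu|^2)^{\frac{p-2}{2}},\qquad \DD\uu=\tfrac12(\nabla\uu+\nabla\uu^\top),
\end{equation}
and the flow law of \citet{Glen} is the case $p=4/3$, $\varepsilon=0$. Three features make these equations hard to solve for an ice sheet. First, the viscosity is unbounded as $\varepsilon\to0$. Second, the ratio $\delta$ of thickness to width is of order $10^{-3}$, and the elements are very flat. Third, the bed ranges from frozen to frictionless, so that the flow ranges from vertical shearing to plug flow with long-range stresses \citep{SchoofHindmarsh}. One would like a solver whose cost per unknown is affected by none of them.

\citet{HelanowAhlkrona} address the first feature for a block preconditioner based on the viscosity-scaled mass matrix. Their bounds concern the Schur complement in one linearized step, and the lower bound involves a weighted \emph{inf-sup} constant that is evaluated numerically. Multigrid methods for the other two features were designed by \citet{Brown}, \citet{Isaac} and \citet{Tuminaro}, with experimental evidence of robustness. We know of no published bound for the complete nonlinear solve that is uniform in all three.

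This paper proves such a bound for grounded ice. The footprint is a rectangle, and the bed and the positive thickness are splines on a fixed coarse grid, scaled by $\delta$. Large jumps in friction must follow that grid, and part of the boundary is no-slip. On an extruded mesh of $N$ elements of type $Q_2P_0$, with $p\in(1,2]$, we construct an iteration that costs $O(N)$ operations per step and satisfies
\[
 \dist(\uu^k,\uu_h)\le C\varrho^k\dist(\uu^0,\uu_h)+\theta\osc(\uu_h).
\]
Here $\uu_h$ is the discrete velocity, $\dist$ is the natural distance of the problem, and $\theta>0$ is prescribed. The term $\osc$ measures how much the strain rate and the sliding velocity vary between nearby elements. For a regular flow with $p=4/3$ and $n_z$ layers, it is bounded by a multiple of the discretization error plus $O(h+n_z^{-\alpha})$, for any chosen $\alpha<1$. The constants $C$ and $\varrho<1$ do not depend on $\varepsilon\ge0$, $\delta$, $h$, $n_z$, the friction values or the load.

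The proof has two main ingredients. The constant regularization is replaced, inside the solver only, by a function built from the current strain rate and coarsened together with the mesh. This avoids any weighted \emph{inf-sup} condition. The second ingredient is a splitting of discretely divergence-free fields that remains stable on flat elements, where the constant in Korn's inequality degenerates, and for sliding over a curved bed.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:prec} reviews earlier results and defines the method. Section~\ref{sec:theory} contains the analysis and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:summary} summarizes and lists the limitations.

\section{Problem Formulation}\label{sec:problem}
\subsection{Governing Equations}
The ice occupies
\[
 \Omega=\{(x,z):\ z=\delta\,(z_\bed(x)+\zeta\eta(x)),\ x\in R,\ 0<\zeta<1\}\subset\mathbb R^3,\qquad 0<\delta\le1 .
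\]
The bed $\Gamma_\bed$ is given by $\zeta=0$ and has the normal $\mm=(-\delta\nabla z_\bed,1)$. With $\nu$ from \eqref{eq:visc},
\[
 -\nabla\cdot(\nu\DD\uu)+\nabla\pi=\mathbf f,\qquad \nabla\cdot\uu=0\quad\text{in }\Omega,\qquad \uu=0\quad\text{on }\Gamma_D .
\]
On $\Gamma_\bed\setminus\Gamma_D$ we have $\uu\cdot\mm=0$, and the tangential traction is $-\beta\nu_0(\varepsilon_\bed^2+|\uu|^2)^{(p_\bed-2)/2}\uu$. This covers linear friction, free slip and the sliding law of \citet{Weertman}. The remaining boundary is stress-free.

\begin{assumption}\label{ass}
The data satisfy the following conditions.
\begin{enumerate}
\item $R\subset\mathbb R^2$ is a rectangle made of unit squares. The functions $z_\bed,\eta\in C^1(\overline R)$ are biquadratic on each unit square, and $\eta>0$ on $\overline R$.
\item $\Gamma_D$ is a nonempty union of pieces of the bed over unit squares and pieces of the side wall over unit edges.
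\item $\beta\ge0$ is constant over each unit square. The function $\nu_0$ is measurable on $\Omega$ and on $\Gamma_\bed$ and lies between two fixed positive numbers.
\item $p,p_\bed\in(1,2]$ and $\varepsilon,\varepsilon_\bed\ge0$.
\end{enumerate}
\end{assumption}

We treat deformation and sliding together. Let $\Xi$ be the disjoint union of the following \emph{parts}: the domain $\Omega$, and each piece of $\Gamma_\bed\setminus\Gamma_D$ over a unit square where $\beta>0$. Let $\mu$ be the volume on $\Omega$ and $\beta$ times the area on the bed. With $\bar\vv=(v_1,v_2)$, put
\[
 \EE\vv=\DD\vv,\quad q=p\quad\text{in }\Omega,\qquad
 \EE\vv=(\bar\vv,\delta\,\bar\vv\cdot\nabla z_\bed),\quad q=p_\bed\quad\text{on the bed},
\]
and read $\varepsilon$ as $\varepsilon_\bed$ on the bed. There $|\EE\vv|$ is comparable to $|\bar\vv|$, and $\EE\vv=\vv$ if $\vv\cdot\mm=0$. For a function $a\ge0$ on $\Xi$ define
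\[
 \phi_a(t)=\frac{(a^2+t^2)^{q/2}-a^q}{q},\qquad \Phi_a(\vv)=\int_\Xi\phi_a(|\EE\vv|)\,d\mu .
\]
The velocity minimizes
\[
 J(\vv)=\int_\Xi\nu_0\,\phi_\varepsilon(|\EE\vv|)\,d\mu-\langle\mathbf f,\vv\rangle
\]
over the divergence-free fields that vanish on $\Gamma_D$ and are tangential to the bed.

\subsection{Discretization}\label{sec:disc}
A mesh $\TT$ divides $R$ into squares of side $h=2^{-j}\le1/4$, and the interval $0<\zeta<1$ into $n_z$ equal layers, where $n_z$ is a power of two. We require only
\begin{equation}\label{eq:flat}
 h_z:=\delta/n_z\le h .
\end{equation}
The number of elements is $N$. By \emph{cells} we mean the elements and the basal faces that lie in $\Xi$.

Let $X$ be the space of continuous vector fields that are triquadratic in $(x,\zeta)$ on each element. It contains the rigid motions. For a continuous function $g$ on the bed, let $\II g$ be the continuous piecewise biquadratic function of $x$ with the same values at vertices and edge midpoints and the same mean on each square. Set
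\begin{align*}
 V&=\{\vv\in X:\ \vv=0\text{ on }\Gamma_D,\ \II(\vv\cdot\mm)=0\},\\
 Z&=\Big\{\vv\in V:\ \int_T\nabla\cdot\vv=0\text{ for all elements }T\Big\}.
\end{align*}
Here and below $\vv\cdot\mm$ is evaluated on the bed. Thus impenetrability holds at vertices and edge midpoints, and no ice crosses any basal face. The discrete velocity $\uu_h$ is the unique minimizer of $J$ on $Z$. This is the $Q_2P_0$ method, the lowest-order member of a family used by \citet{Isaac}.

Fix a number $\alpha$ with
\begin{equation}\label{eq:alpha}
 0<\alpha\le1,\qquad (4-2p)\,\alpha<p .
\end{equation}
For $p=4/3$ any $\alpha<1$ is allowed, and for $p>4/3$ so is $\alpha=1$. The constants in $\lesssim$ and $\approx$ depend only on $p$, $p_\bed$, $\alpha$, $R$, $z_\bed$, $\eta$ and the bounds on $\nu_0$, unless stated otherwise. We write $\|\cdot\|_T$ for the maximum norm on $T$ and $\fint$ for a mean value.

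Two elementary facts are used throughout. First, the map $(x,\delta\zeta)\mapsto(x,z)$ is bi-Lipschitz, uniformly in $\delta$. In particular $|\nabla\vv|\approx|\hat\nabla\vv|+|\partial_z\vv|$, where $\hat\nabla$ is the $x$-gradient at fixed $\zeta$. Second, for $\vv\in X$ the functions $\vv$, $\eta\nabla\vv$ and $\eta\EE\vv$ are polynomials of bounded degree in $(x,\zeta)$ on each cell. The maximum and the mean of their moduli over a cell are therefore comparable. Let $[\vv]$ be, on each cell $T$, a fixed multiple of $(\fint_T|\EE\vv|^2d\mu)^{1/2}$, chosen so that
\begin{equation}\label{eq:inv}
 |\EE\vv|\le[\vv]\lesssim\fint_T|\EE\vv|\,d\mu\quad\text{on }T .
\end{equation}

We count arithmetic operations, comparisons and real powers at unit cost. The same goes for an integral over one cell of an energy density, of its derivative, or of $|\EE\vv|^2$. Quadrature and rounding errors are not considered.

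\subsection{Error Measures}
Errors are measured in the natural distance \citep[see][]{Belenki},
\[
 \dist(\vv,\ww)=\|\FF(\EE\vv)-\FF(\EE\ww)\|_{L^2(\mu)},\qquad \FF(A)=(\varepsilon^2+|A|^2)^{\frac{q-2}{4}}A .
\]
Let $\omega_x(\vv,t)$ be the supremum of $\|\FF(\EE\vv)(\cdot+y)-\FF(\EE\vv)\|_{L^2(\mu)}$ over shifts $y$ of $x$ at fixed $\zeta$ with $|y|_\infty\le t$. The norm is taken over the points that remain in the same part after the shift. Define $\omega_\zeta(\vv,t)$ in the same way with shifts of $\zeta$ in $\Omega$, and put
\[
 \osc(\vv)=\omega_x(\vv,h)+\sup_{r\ge1}r^{-\alpha}\omega_\zeta(\vv,r/n_z).
\]
On each part, $\mu$ is comparable to a constant multiple of Lebesgue measure in the coordinates $(x,\zeta)$ or $x$. Hence
\begin{equation}\label{eq:osc}
 \osc(\vv)\le\osc(\ww)+C\dist(\vv,\ww),\qquad \omega_x(\vv,rh)\lesssim r\,\omega_x(\vv,h)\quad(r\ge1).
\end{equation}

\section{Preconditioning}\label{sec:prec}
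The usual approach linearizes the problem and preconditions each linear system. With the viscosity-scaled mass matrix, the eigenvalues of the preconditioned Schur complement for the three-dimensional Dirichlet problem lie in $[c_\nu^2,3/(p-1)]$ \citep{HelanowAhlkrona}. The constant $c_\nu$, introduced by \citet{Grinevich}, depends on the current viscosity. For Newtonian flow in slender domains, a robust \emph{inf-sup} condition is given by \citet{Sande}.

Most convergence results for the nonlinear iteration concern the $p$-Laplacian on a fixed domain. \citet{TaiXu} prove algebraic rates for subspace correction, and \citet{DFTW} do so for a relaxed Picard iteration. \citet{LeePark} obtain an asymptotic linear rate, depending on the solution, when the discrete gradient does not vanish. \citet{Loisel} obtains nearly linear cost under smoothness and reverse H\"older hypotheses. \citet{DeDiego} give a Newton method that is robust in experiments, and prove convergence on a fixed mesh with $\varepsilon>0$.

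Several components of our method are known. Vertical coarsening of extruded meshes is used by \citet{Brown} and \citet{Tuminaro}. Patch smoothers and locally corrected prolongations for a divergence constraint go back to \citet{Schoberl}. Using many coarse corrections per level, but fewer than the coarsening ratio, is the principle of \citet{Axelsson}. Reducing a $p$-norm problem to residual problems that need only be solved up to a constant factor is due to \citet{Adil}, and \citet{Kyng} apply this recursively on graphs. The envelope in Section~\ref{sec:env} is a discrete form of the maximal function of \citet{Peetre}.

\subsection{Coarse Meshes}\label{sec:mesh}
Let $\delta_0>0$ be the constant fixed in Lemma~\ref{lem:bed}. We coarsen in three consecutive stages, any of which may be empty.
\begin{enumerate}
\item \emph{Vertical:} halve $n_z$ while $n_z>1$ and $2h_z\le h$.
\item \emph{Full:} halve $n_z$ and double $h$ while $n_z>1$ and $h<1/4$. In this stage $h/2<h_z\le h$.
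\item \emph{Horizontal:} if $n_z=1$ and $\delta\le\delta_0$, double $h$ while $h<1/4$.
\end{enumerate}
All these meshes satisfy \eqref{eq:flat}. The last one has a bounded number of elements, because either $h=1/4$ and $n_z<8$, or $n_z=1$ and $h>\delta_0$.

Let $L$ be a large power of $64$, to be fixed later. Within each stage we group the coarsenings into \emph{steps} that divide the number of elements by $L$. The last step of a stage may have a smaller ratio. For a step from $\TT$ to $\TT'$, primes mark coarse quantities, and $K$ denotes a coarse element or cell.

In a vertical or full step, let $\ell=h_z'$, let $\psi_i$ be the coarse trilinear hat functions, and let $\chi(\zeta)=\max(0,1-n_z'\zeta)$. In a horizontal step, let $\ell=h'$, let $\psi_i(x)$ be the coarse bilinear hat functions, and let $\chi=1$. In all cases $|\nabla\psi_i|+|\nabla\chi|\lesssim1/\ell$. The patch spaces are
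\[
 Z_i=\{\vv\in Z:\ \operatorname{supp}\vv\subset\operatorname{supp}\psi_i\}.
\]
Let $V_K$ consist of the fields in $X$ that are supported in $\overline K$ and vanish on $\partial K$. In a horizontal step they need not vanish on the ice surface. The prolongation $P:Z'\to Z$ is
\begin{equation}\label{eq:P}
 P\vv'=P_0\vv'-\sum_K\ww_K,\qquad P_0\vv'=\vv'-\chi\,\II(\vv'\cdot\mm)\,\ee_3 .
\end{equation}
Here $\ww_K\in V_K$ minimizes $\|\nabla\ww_K\|_{L^2}$ subject to $\int_T\nabla\cdot(P_0\vv'-\ww_K)=0$ for all fine elements $T\subset K$. We have $P_0\vv'\in V$, and $P_0\vv'$ has the same flux as $\vv'$ through every coarse face. So $\ww_K$ exists by Lemma~\ref{lem:div}. All operations are local, and $P$ and its transpose can be applied in $C(L)N$ operations.

\subsection{A Variable Regularization}\label{sec:env}
By \eqref{eq:alpha} we can fix $\sigma_0$ with $\sigma_0p>\max(1,2\alpha)$ and $\sigma_0(2-p)<1$. Put $\sigma=\sigma_0$ in $\Omega$ and $\sigma=1$ on the bed. Then
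\begin{equation}\label{eq:window}
 \sigma q>1\ \text{ on }\Xi,\qquad \vartheta:=\max_\Xi\sigma(2-q)<1 .
\end{equation}
Let $T,T^*$ be cells in the same part. Suppose that their horizontal indices differ by $i$ in the maximum norm and their layer indices by $j$, with $j=0$ on the bed. For bounded $g\ge0$ define
\[
 \gamma(T,T^*)=\big((1+i)^2(1+j)\big)^{-\sigma},\qquad \MM g|_T=\max_{T^*}\gamma(T,T^*)\,\|g\|_{T^*}.
\]
The triangle inequality and $\sigma q>1$ give
\begin{equation}\label{eq:gamma}
 \gamma(T,T^{**})\ge\gamma(T,T^*)\gamma(T^*,T^{**}),\qquad \sum_T\gamma(T,T^*)^q\lesssim1 .
\end{equation}
In particular $\MM\MM=\MM$. Coarsening a direction by a factor $\lambda$ turns an index distance $i$ into $i'$ with $1+i\le\lambda(1+i')$. Therefore
\begin{equation}\label{eq:levels}
 \MM'g\le L^\sigma\MM g .
\end{equation}

The operator $\MM$ is a composition of a horizontal and a vertical envelope, of dimensions $d=2$ and $d=1$. Each is comparable to the maximum, over $r=1,2,4,\dots$, of $r^{-d\sigma}$ times the maximum of $g$ on the $3^d$ nearest dyadic index blocks of side $r$. One upward and one downward sweep through the blocks evaluates this in linear time. After scaling, we obtain a monotone operator $\widetilde\MM$ of cost $O(N)$ with
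\[
 \MM g\le\widetilde\MM g\le C_0\MM g .
\]
A cellwise constant $a\ge0$ is called \emph{tempered} if $\MM a\le C_0a$. Every $\widetilde\MM g$ is tempered. A tempered function has comparable values on neighbouring cells of a part.

\subsection{The Iteration}\label{sec:alg}
For a subspace $Y\subset Z$, a function $a\ge0$ and a linear functional $r$, let
\[
 \GG=\max_{\vv\in Y}\big(\langle r,\vv\rangle-\Phi_a(\vv)\big)\ge0 .
\]
We call $\ww\in Y$ a \emph{half-solution} of $(a,r)$ on $Y$ if $\langle r,\ww\rangle-\Phi_a(\ww)\ge\GG/2$.

The following procedure takes a tempered $a$ as input. It uses $\kappa=C_0^{-2}L^{-\sigma}$, together with a step length $\tau$ and a number of iterations $k_*$ that are fixed in Proposition~\ref{prop:inner}.

\medskip\noindent\textbf{Procedure} $\mathrm{Solve}(\TT,a,r)$. On the last mesh, return a half-solution computed by Lemma~\ref{lem:small}. Otherwise put $\vv_0=0$, perform the following for $k=0,\dots,k_*-1$, and return $\vv_{k_*}$.
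\begin{enumerate}
\item Put $g_k=\max_{j\le k}[\vv_j]$, $\ b_k=\widetilde\MM'\max(a,g_k)$ and $a_k=\max(a,\kappa b_k)$.
\item Form the residual $\rho_k=r-\Phi_{a_k}'(\vv_k)$.
\item On each $Z_i$ compute a half-solution $\zz_i$ of $(b_k,\rho_k)$ by Lemma~\ref{lem:small}.
\item Put $\ww_k=P\,\mathrm{Solve}(\TT',b_k,\rho_k\circ P)+\sum_i\zz_i$ and $\vv_{k+1}=\vv_k+\tau\ww_k$.
\end{enumerate}
The outer iteration uses $\mathrm{Solve}$ as a nonlinear preconditioner, with a fixed step length $\tau_*$:
\begin{equation}\label{eq:outer}
 \uu^{k+1}=\uu^k+\tau_*\,\mathrm{Solve}\big(\TT,\ \widetilde\MM(\varepsilon+[\uu^k]),\ -J'(\uu^k)\big).
\end{equation}
The residual in \eqref{eq:outer} is that of the original discrete problem.

\section{Theoretical Results}\label{sec:theory}
We first collect some known inequalities. Section~\ref{sec:split} treats the thin geometry, Section~\ref{sec:inner} the recursion, and Section~\ref{sec:outer} the outer iteration. Let $q_-=\min(p,p_\bed)$.

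\begin{lemma}\label{lem:phi}
Let $a\ge0$ and $q\in(1,2]$ be constants.
\begin{enumerate}
\item $\phi_a(t)\approx(a+t)^{q-2}t^2$. The function $\phi_a$ is convex in $t$ and concave in $t^2$. If $a\le b$, then $0\le\phi_a-\phi_b\le b^q$.
\item $\phi_{\kappa a}(\tau t)\le\max(\tau^q,\tau^2\kappa^{q-2})\,\phi_a(t)$ for all $\kappa,\tau>0$.
\item For $W(A)=\phi_a(|A|)$,
\[
 W(A+B)-W(A)-W'(A)B\approx\phi_{a+|A|}(|B|).
\]
For $a=\varepsilon$ both sides are comparable to $|\FF(A+B)-\FF(A)|^2$.
\item Let $U$ be a bi-Lipschitz image of a square or cube of side $l$. For each Lipschitz field $\vv$ there is a rigid motion $\rr$ with
\[
 \int_U\phi_a\big(|\nabla(\vv-\rr)|+|\vv-\rr|/l\big)\lesssim\int_U\phi_a(|\DD\vv|).
\]
The same holds with a constant $\rr$ if $\DD\vv$ is replaced by $\nabla\vv$. For each bounded $g$ of mean zero there is $\ww\in W^{1,q}_0(U)$ with $\nabla\cdot\ww=g$ and $\int_U\phi_a(|\nabla\ww|)\lesssim\int_U\phi_a(|g|)$. The constants depend only on $q$ and the bi-Lipschitz constant.
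\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is elementary. Part (ii) follows from $\phi_{\kappa a}(\kappa t)=\kappa^q\phi_a(t)$ and $q\phi_a\le t\phi_a'\le2\phi_a$. For (iii), integrate the monotonicity estimates of \citet{DieningEttwein} along the segment from $A$ to $A+B$; see also \citet{Belenki}. Part (iv) consists of the Korn, Poincar\'e and divergence estimates on John domains in \citet[Section~6]{DRS}. They are uniform in $a$ because the doubling constants of $\phi_a$ and of its conjugate are.
\end{proof}

By (ii), bounded factors can be moved in and out of $\phi_a$, and $\phi_a(s+t)\lesssim\phi_a(s)+\phi_a(t)$. We use this, Jensen's inequality and the bounded overlap of patches to pass from local to global estimates.

\subsection{A Stable Splitting on Thin Domains}\label{sec:split}
No constant in this subsection depends on $L$. The first lemma replaces Korn's inequality on flat elements.

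\begin{lemma}\label{lem:column}
Let $K$ be a stack of elements over one square of side $h$, between $\zeta_0$ and $\zeta_1$, with $l:=\delta(\zeta_1-\zeta_0)\le h$. For $\vv\in X$ put $w_0(x)=v_3(x,\zeta_0)$. Then
\[
 |\partial_z\vv+(\nabla w_0,0)|\lesssim|\DD\vv|+\fint_K|\DD\vv|\quad\text{in }K .
\]
\end{lemma}
\begin{proof}
Let $M=\fint_K|\DD\vv|$ and $w=v_3-w_0$. By \eqref{eq:inv}, the mean of $|\DD\vv|$ along any vertical line through $K$ is $\lesssim M$. Since $\partial_zw=(\DD\vv)_{33}$, it follows that $|w|\lesssim lM$. For fixed $\zeta$ the function $w$ is biquadratic, so $|\hat\nabla w|\lesssim lM/h\le M$. Hence $|\nabla w|\lesssim|\DD\vv|+M$. The claim follows from $\partial_zv_j+\partial_jw_0=2(\DD\vv)_{j3}-\partial_jw$ for $j=1,2$.
\end{proof}

The next lemma controls the effect of the curved bed. For $\vv\in V$ let $\vv_\bed(x)=(\bar\vv_\bed,w_\bed)$ be the basal trace. Let $\Lambda\vv$ equal $h^{-1}\|\vv\cdot\mm\|_{\partial T\cap\Gamma_\bed}$ on each basal element $T$, and zero on the other elements.

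\begin{lemma}\label{lem:bed}
There is $\delta_0>0$, depending only on $p,R,z_\bed,\eta$, with the following property. Consider a full or horizontal step, and let $b$ be tempered on $\TT'$. On either of the two meshes, every $\vv\in V$ satisfies
\begin{equation}\label{eq:bed1}
 \int_\Omega\phi_b(\Lambda\vv)\lesssim\Phi_b(\vv).
\end{equation}
In a horizontal step we also have, with $\DD_x$ the planar symmetric gradient,
\begin{equation}\label{eq:bed2}
 \int_\Omega\phi_b\big(|\DD_x\bar\vv_\bed|+|\nabla w_\bed|+|\nabla(\vv-\vv_\bed)|+|\vv-\vv_\bed|/\delta\big)\lesssim\Phi_b(\vv).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Full step.} Since $h\le1/4$, each basal element lies in a block $U$ of $4\times4$ basal elements over a single unit square. We have $h_z\approx h$. Korn's inequality in $L^2(U)$ and an inverse estimate give a rigid motion $\rr$ with $\|\vv-\rr\|_U\lesssim h\|\DD\vv\|_U$. On the base of $U$, the function $\rr\cdot\mm$ is a polynomial of degree at most four in each of $x_1,x_2$. It equals $(\rr-\vv)\cdot\mm$ at the $25$ vertices, so it is $\lesssim\|\vv-\rr\|_U$ on the whole base. Thus $\Lambda\vv\lesssim\|\DD\vv\|_U$ in $U$. The values of $b$ on $U$ are comparable, and \eqref{eq:bed1} follows.

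\emph{Horizontal step.} There is one layer, and $\delta\le h$. Put $Y=|\bar\vv_\bed|+|\nabla\bar\vv_\bed|$. Impenetrability means that
\[
 w_\bed=\delta\,\II(\bar\vv_\bed\cdot\nabla z_\bed),\qquad \vv\cdot\mm=\delta\,(\II-1)(\bar\vv_\bed\cdot\nabla z_\bed).
\]
Hence $\|\nabla w_\bed\|_T+\|\Lambda\vv\|_T\lesssim\delta\|Y\|_T$ on each element $T$. Lemma~\ref{lem:column} gives $\|\partial_z\vv\|_T\lesssim\|\DD\vv\|_T+\|\nabla w_\bed\|_T$. Vertical integration and an inverse estimate in $x$ give
\[
 \|\nabla(\vv-\vv_\bed)\|_T+\|\vv-\vv_\bed\|_T/\delta\lesssim\|\partial_z\vv\|_T .
\]
Also $|\DD_x\bar\vv_\bed|\le|\DD\vv|+|\nabla(\vv-\vv_\bed)|$. So the arguments of $\phi_b$ in \eqref{eq:bed1} and \eqref{eq:bed2} are, on $T$,
\begin{equation}\label{eq:lot}
 \lesssim\|\DD\vv\|_T+\delta\|Y\|_T .
\end{equation}

It remains to bound $\int_\Omega\phi_b(\delta Y)$. Let $c=\max_\Omega b$. The field $\bar\vv_\bed$ vanishes on a unit edge, and a planar rigid motion is controlled by its values on that edge. Lemma~\ref{lem:phi}(iv) on $R$, the trace inequality and \eqref{eq:lot} therefore give
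\[
 \int_\Omega\phi_c(Y)\lesssim\int_\Omega\phi_c(|\DD_x\bar\vv_\bed|)\lesssim\int_\Omega\phi_c(|\DD\vv|)+\delta^p\int_\Omega\phi_c(Y).
\]
We choose $\delta_0$ so that the last term can be absorbed for $\delta\le\delta_0$. Since $b$ is tempered and $h'\ge\delta$, we have $b\gtrsim\delta^{2\sigma}c$ in $\Omega$. By Lemma~\ref{lem:phi}(ii) and \eqref{eq:window},
\[
 \int_\Omega\phi_b(\delta Y)\lesssim\max\big(\delta^p,\delta^{2-2\sigma(2-p)}\big)\int_\Omega\phi_c(Y)\lesssim\int_\Omega\phi_c(|\DD\vv|)\le\Phi_b(\vv).\qedhere
\]
\end{proof}

A \emph{face bubble} is the nodal basis function of a face centre, multiplied by $\ee_j$ for a face $x_j=\mathrm{const}$ and by $\ee_3$ for a face $\zeta=\mathrm{const}$. It vanishes on all other faces, and its flux through its own face is comparable to the area. We write $B(x)$ for the biquadratic nodal basis function of the centre of a footprint square.

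\begin{lemma}\label{lem:div}
Let $K$ be a coarse element, $g\in L^\infty(K)$, and $c\ge0$ a constant. In a vertical or full step assume that $\int_Kg=0$. Then there is $\ww\in V_K$ with $\int_T\nabla\cdot\ww=\int_Tg$ for all fine $T\subset K$ and
\[
 \int_K\phi_c(|\nabla\ww|)\lesssim\int_K\phi_c(|g|).
\]
The same holds with $t^2$ in place of $\phi_c(t)$.
\end{lemma}
\begin{proof}
In a vertical step take $\ww=B(x)W(\zeta)\ee_3$. Here $W$ is continuous and piecewise linear, vanishes at the bottom of $K$, and increases by $\int_Tg/\int B\,dx$ across $T$. It then vanishes at the top of $K$. On $T$ we have $|\partial_z\ww|\lesssim\fint_T|g|$ and $|\hat\nabla\ww|\lesssim(\ell/h)\fint_K|g|$, with $\ell\le h$.

In a horizontal step take $\ww=c_TB(x)\zeta\ee_3$ on each $T$, with $c_T=\int_Tg/\int B\,dx$. Then $|\nabla\ww|\lesssim|c_T|/\delta\lesssim\fint_T|g|$.

In a full step solve the divergence equation on $K$ by Lemma~\ref{lem:phi}(iv). Apply the operator of \citet{ScottZhang} with zero boundary values, and restore the flux through each fine face with a face bubble. The gradient of the result on $T$ is bounded by a multiple of the mean modulus of the original gradient over the neighbouring elements.

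In each case Jensen's inequality finishes the proof.
\end{proof}

\begin{proposition}[Stable splitting]\label{prop:split}
Consider any step, and let $b$ be tempered on $\TT'$. Then $\Phi_b(P\vv')\lesssim\Phi_b(\vv')$ for all $\vv'\in Z'$. Every $\vv\in Z$ can be written as $\vv=P\vv'+\sum_i\zz_i$ with $\vv'\in Z'$, $\zz_i\in Z_i$ and
\[
 \Phi_b(\vv')+\sum_i\Phi_b(\zz_i)\lesssim\Phi_b(\vv).
\]
\end{proposition}
\begin{proof}
Define
\[
 \Psi_b(\yy)=\int_\Omega\phi_b(|\nabla\yy|+|\yy|/\ell)+\int_{\Xi\setminus\Omega}\phi_b(|\EE\yy|)\,d\mu\ \ge\ \Phi_b(\yy).
\]
For $\yy\in X$ and a face $\Sigma$ of a coarse element $K$ we use
\begin{equation}\label{eq:trace}
 \fint_\Sigma|\yy|\lesssim\fint_K(|\yy|+\ell|\nabla\yy|).
\end{equation}
For the lateral faces in a vertical step this is an inverse estimate in $x$. Otherwise it is the trace inequality.

\emph{Step 1: the prolongation.} We show that
\begin{equation}\label{eq:s1}
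 \Psi_b(P\vv'-\vv')\lesssim\Phi_b(\vv'),
\end{equation}
which implies the first claim. The field $\mathbf c=P_0\vv'-\vv'$ is zero in a vertical step. In the other steps we use that $\vv'\cdot\mm$ is a polynomial on each coarse basal face, and that $\II$ is stable in the maximum norms of a function and of its gradient. This gives $|\nabla\mathbf c|+|\mathbf c|/\ell\lesssim\Lambda'\vv'$, so \eqref{eq:bed1} bounds $\Psi_b(\mathbf c)$. Lemma~\ref{lem:div}, the minimality of $\ww_K$ and vertical integration give
\[
 \fint_K(|\nabla\ww_K|+|\ww_K|/\ell)^2\lesssim(\|\DD\vv'\|_K+\|\nabla\mathbf c\|_K)^2 .
\]
Since $\phi_b$ is concave in $t^2$, this bounds $\sum_K\Psi_b(\ww_K)$ as well. Neither correction has a horizontal component on the bed, so neither contributes to the friction term.

\emph{Step 2: the coarse component.} Given $\vv\in Z$, we construct $\vv'\in Z'$ with
\begin{equation}\label{eq:s2}
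 \Psi_b(\vv-\vv')\lesssim\Phi_b(\vv).
\end{equation}
In vertical and full steps, $\vv'$ will have the same flux as $\vv$ through every coarse face. In a vertical step it will also have the same basal trace.

In a vertical step, for each $x$ and each coarse layer, let $\vv'(x,\cdot)$ be the quadratic with the same end values and the same mean as $\vv(x,\cdot)$. This preserves the basal trace, the Dirichlet condition and the coarse fluxes, so $\vv'\in Z'$. The interpolation reproduces linear functions of $z$. Moreover, the derivative of an interpolant is bounded by a multiple of the mean modulus of the original derivative. With $M=\fint_K|\DD\vv|$, Lemma~\ref{lem:column} thus gives $|\partial_z(\vv-\vv')|\lesssim|\DD\vv|+M$ in $K$. Hence $|\vv-\vv'|\lesssim\ell M$ and $|\hat\nabla(\vv-\vv')|\lesssim\ell M/h\le M$. This proves \eqref{eq:s2}.

In the other steps we start from a coarse Scott--Zhang interpolant $\vv^1$. In a full step it interpolates $\vv$. In a horizontal step it interpolates $\vv_\bed$ and is constant in $\zeta$. Each nodal value is taken from the polynomial $L^2$-projection on a coarse element, face or edge containing the node. For a node on $\overline{\Gamma_D}$ we select a face or edge in $\overline{\Gamma_D}$. For any other basal node we select, among the basal faces containing it, one that gives the \emph{smallest horizontal component}. Then
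\[
 \|\bar\vv^1\|_\Sigma\lesssim\fint_\Sigma|\bar\vv|\qquad\text{for every coarse basal face }\Sigma .
\]
As $\beta$ and $b$ are constant on $\Sigma$, the friction term of $\vv^1$ is bounded by a multiple of that of $\vv$, whatever the jumps of $\beta$.

For every selection, the operator is linear and local, is stable with respect to the scaled $W^{1,1}$ norm, and reproduces rigid motions. In a full step we apply Lemma~\ref{lem:phi}(iv) on the coarse patches. In a horizontal step we apply it on the planar patches to $\bar\vv_\bed$ and $w_\bed$, and use \eqref{eq:bed2}. In both cases $\Psi_b(\vv-\vv^1)\lesssim\Phi_b(\vv)$.

Next put $\vv^2=\vv^1-\chi\,\II'(\vv^1\cdot\mm)\ee_3\in V'$. On a basal element $K$ with base $\Sigma$,
\begin{align*}
 \|\nabla(\vv^2-\vv^1)\|_K+\|\vv^2-\vv^1\|_K/\ell
 &\lesssim\ell^{-1}\fint_\Sigma|\vv^1\cdot\mm|\\
 &\lesssim\ell^{-1}\fint_\Sigma|\vv-\vv^1|+\fint_K\Lambda\vv .
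\end{align*}
By \eqref{eq:trace} and \eqref{eq:bed1}, $\Psi_b(\vv-\vv^2)\lesssim\Phi_b(\vv)$.

In a full step we obtain $\vv'$ from $\vv^2$ by restoring the fluxes of $\vv$ with coarse face bubbles. No correction is needed on the bed or on $\Gamma_D$, and \eqref{eq:trace} bounds the coefficients. In a horizontal step we instead add on each $K$ the multiple of $B'(x)\zeta\ee_3$ that makes the mean divergence zero. Its coefficient is $\lesssim\delta\fint_K|\nabla(\vv-\vv^2)|$. In both cases $\vv'\in Z'$ and \eqref{eq:s2} holds.

\emph{Step 3: localization.} Let $\yy=\vv-P\vv'\in Z$. By \eqref{eq:s1} and \eqref{eq:s2},
\[
 \Phi_b(\vv')+\Psi_b(\yy)\lesssim\Phi_b(\vv).
\]
In vertical and full steps, $\yy$ has zero flux through every coarse face. In a vertical step it vanishes on the bed.

Let $\yy_i$ be the fine nodal interpolant of $\psi_i\yy$, so that $\sum_i\yy_i=\yy$. Tensor-product interpolation is stable in the maximum norm for each coordinate derivative separately. Hence
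\[
 \|\nabla\yy_i\|_T+\|\yy_i\|_T/\ell\lesssim\|\nabla\yy\|_T+\|\yy\|_T/\ell ,
\]
however flat $T$ is. On each fine basal face, $\max|\bar\yy_i|\lesssim\max|\bar\yy|$. We now make two corrections.

First, $\yy_i\cdot\mm$ vanishes at the basal vertices and edge midpoints, but its mean on a fine basal face need not vanish. In a vertical step it does. In the other steps it is $\lesssim(h/\ell)\|\yy\|_T$, because $\psi_i$ varies by $O(h/\ell)$ on the face and $\yy\cdot\mm$ has mean zero. We remove this mean with the fine face bubble in a full step, and with $B(x)\ee_3$ in a horizontal step. Both fields have gradients $\lesssim1/h$.

Second, in vertical and full steps we remove the flux of $\yy_i$ through each coarse face with a coarse face bubble. No correction arises on the bed or on $\Gamma_D$, and \eqref{eq:trace} bounds the coefficients.

Both corrections are linear and vanish when applied to $\yy$. They stay in $\operatorname{supp}\psi_i$ and do not change horizontal components on the bed. The corrected fields therefore satisfy
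\[
 \yy_i\in V,\qquad\sum_i\yy_i=\yy,\qquad\sum_i\Psi_b(\yy_i)\lesssim\Psi_b(\yy).
\]
For $K\subset\operatorname{supp}\psi_i$, let $\ww_{K,i}$ be given by Lemma~\ref{lem:div} with $g=\nabla\cdot\yy_i$ and $c=b|_K$. Then
\[
 \yy=\sum_i\Big(\yy_i-\sum_K\ww_{K,i}\Big)+\sum_K\Big(\sum_i\ww_{K,i}\Big).
\]
Each bracket in the first sum lies in $Z_i$. Each bracket in the second lies in $V_K\cap Z$, because $\yy\in Z$, and we assign it to any patch containing $K$. This is the required splitting.
\end{proof}

\subsection{The Recursion}\label{sec:inner}
The patch problems have bounded dimension, but their conditioning depends on $\delta$ and $\beta$. They can nevertheless be solved at bounded cost.

\begin{lemma}\label{lem:small}
Let the fields in a subspace $Y\subset Z$ be supported in a common set of at most $m$ elements. For any cellwise constant $a\ge0$ and any $r$, a half-solution of $(a,r)$ on $Y$ can be computed in $C(m)$ operations.
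\end{lemma}
\begin{proof}
Constants in this proof depend on $m$, and we may assume that $r\neq0$ on $Y$. Write each form $\fint_T|\EE\yy|^2d\mu$ as a sum of squares. This gives boundedly many linear functionals $l_j$ with
\[
 \Phi_a(\yy)\approx\sum_j\varphi_j(l_j\yy),\qquad \varphi_j(t)=\mu(T_j)\,\phi_{a|_{T_j}}(|t|).
\]
The $l_j$ span the dual of $Y$, since $\DD\yy=0$ implies $\yy=0$. By Lemma~\ref{lem:phi}(ii) and Fenchel duality,
\[
 \GG\approx\min\Big\{\sum_j\varphi_j^*(s_j):\ \sum_js_jl_j=r\Big\},\qquad \phi_a^*(s)\approx a^{2-q}s^2+|s|^{\frac q{q-1}} .
\]
Let $s^*$ be a minimizer. Minimizing $\sum_j|s_j|/|s_j^*|$ over the feasible $s$ supported where $s^*\ne0$ is a linear program. It has a solution that uses linearly independent $l_j$, and this solution satisfies $|s_j|\lesssim|s_j^*|$. By trying all bases among the $l_j$, we thus compute a number $\tilde\GG\approx\GG$.

Choose $t_j>0$ with $\varphi_j(t_j)=\tilde\GG$, and put $\|\yy\|^2=\sum_j(l_j\yy/t_j)^2$. Then
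\[
 \min(\|\yy\|^{q_-},\|\yy\|^2)\lesssim\Phi_a(\yy)/\GG\lesssim\max(\|\yy\|^{q_-},\|\yy\|^2).
\]
The minimizer $\yy^*$ of $\Phi_a-r$ satisfies $\langle r,\yy^*\rangle\ge q_-\Phi_a(\yy^*)$. Hence $\Phi_a(\yy^*)\lesssim\GG$ and $\|\yy^*\|\lesssim1$. Also $|\langle r,\yy\rangle|\le\GG+\Phi_a(\yy)$. So the convex function $(\Phi_a-r)/\tilde\GG$ is uniformly bounded, and therefore uniformly Lipschitz, on balls of bounded radius. The projected subgradient method on such a ball has error $O(k^{-1/2})$ after $k$ iterations \citep[Section~3.2.3]{Nesterov}. A bounded $k$ suffices.
\end{proof}

We say that $\ww\in Z$ is a \emph{good direction} for $(b,\rho)$, with constant $C_1$, if
\begin{equation}\label{eq:good}
 \Phi_b(\ww)\le C_1\langle\rho,\ww\rangle,\qquad
 \langle\rho,\ee\rangle\le2\langle\rho,\ww\rangle+C_1\Phi_b(\ee)\quad\forall\ee\in Z .
\end{equation}
Directly from the definition, a half-solution on a space satisfies \eqref{eq:good} on that space with $C_1=1$.

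\begin{lemma}\label{lem:descent}
Let $I=\Phi_a-r$, or let $I=J$ and $a=\varepsilon$. Let $\vv\in Z$, $\rho=-I'(\vv)$ and $2b\ge a+|\EE\vv|$. If $\ww$ satisfies \eqref{eq:good}, then
\[
 I(\vv)-\min_ZI\lesssim\langle\rho,\ww\rangle,
\]
with a constant that also depends on $C_1$.
\end{lemma}
\begin{proof}
Let $\vv+\ee$ be the minimizer and $\mathcal E=I(\vv)-I(\vv+\ee)$. Lemma~\ref{lem:phi}(iii) gives $\langle\rho,\ee\rangle\ge\mathcal E+c\,\Phi_b(\ee)$. Applying \eqref{eq:good} to $t\ee$ with $0<t\le1$, we get
\[
 t\mathcal E+ct\,\Phi_b(\ee)\le2\langle\rho,\ww\rangle+C_1t^{q_-}\Phi_b(\ee).
\]
Choose $t$ with $C_1t^{q_--1}\le c$.
\end{proof}

\begin{proposition}[Half-solutions at linear cost]\label{prop:inner}
The parameters $L$, $\tau$ and $k_*$ can be fixed so that, for every tempered $a$ and every $r$, the procedure $\mathrm{Solve}(\TT,a,r)$ returns a half-solution of $(a,r)$ on $Z$ in $\lesssim N$ operations.
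\end{proposition}
\begin{proof}
We use induction over the meshes, starting from Lemma~\ref{lem:small}. Until $L$ is fixed, no constant depends on it. Define $g_k,b_k,a_k$ also for $k=k_*$, and put $I_k=\Phi_{a_k}-r$. The sequences $b_k$ and $a_k$ increase, so
\[
 I_{k+1}\le I_k\le\Phi_a-r,\qquad\min_ZI_k\le-\GG .
\]

\emph{Step 1: descent.} The field $\ww_k$ is a good direction for $(b_k,\rho_k)$, with $C_1\lesssim1$. The first inequality in \eqref{eq:good} follows from the stability of $P$, the bounded overlap of the patches, and the same inequality for each half-solution. For the second, split $\ee$ by Proposition~\ref{prop:split} and add the inequalities for the half-solutions. Since $2b_k\ge a_k+|\EE\vv_k|$, Lemma~\ref{lem:descent} gives a constant $c_1\in(0,1]$ with
\[
 \langle\rho_k,\ww_k\rangle\ge2c_1\,(I_k(\vv_k)+\GG).
\]
Since $a_k\ge\kappa b_k$, Lemma~\ref{lem:phi}(ii) and (iii) give, for $\tau\le1$,
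\[
 I_k(\vv_{k+1})\le I_k(\vv_k)-\tau\langle\rho_k,\ww_k\rangle+C\max(\tau^{q_-},\tau^2L^\vartheta)\,\Phi_{b_k}(\ww_k).
\]
Take $\tau=c_0L^{-\vartheta}$ with a small constant $c_0$. Then
\begin{equation}\label{eq:dec}
 I_{k+1}(\vv_{k+1})\le I_k(\vv_k)-\tfrac\tau2\langle\rho_k,\ww_k\rangle .
\end{equation}
Consequently $I_{k+1}(\vv_{k+1})+\GG\le(1-c_1\tau)(I_k(\vv_k)+\GG)$. Take $k_*=\lceil2/(c_1\tau)\rceil\lesssim L^\vartheta$ and put $S=-I_{k_*}(\vv_{k_*})$. As $I_0(\vv_0)=0$, this recursion and the sum of \eqref{eq:dec} give
\begin{equation}\label{eq:S}
 S\ge\tfrac34\GG,\qquad\tau\sum_{k<k_*}\Phi_{b_k}(\ww_k)\lesssim S .
\end{equation}

\emph{Step 2: the effect of raising $a$.} Write $\hat g,\hat b,\hat a$ for $g_{k_*},b_{k_*},a_{k_*}$, and let $e=\MM'\max(a,\hat g)$, so that $\hat b\le C_0e$. Suppose that $\hat a>a$ at a point of a coarse cell $K$. At that point $\hat a=\kappa\hat b$, and
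\[
 e>C_0L^\sigma a\ge L^\sigma\MM a\ge\MM'a
\]
by \eqref{eq:levels}. So the maximum that defines $e|_K$ comes from $\hat g$. That is, $e|_K=\gamma'(K,K^*)\|\hat g\|_{K^*}$ for some coarse cell $K^*$. By \eqref{eq:gamma} we also have $e|_K\ge\gamma'(K,K^*)\,e|_{K^*}$. Hence $\hat b|_{K^*}\le C_0\|\hat g\|_{K^*}$, and Lemma~\ref{lem:phi}(i) gives $\|\hat g\|_{K^*}^q\lesssim\phi_{\hat b|_{K^*}}(\|\hat g\|_{K^*})$.

Cells in the same part have comparable measure. Summing over $K$ with \eqref{eq:gamma}, we obtain
\[
 \int_{\{\hat a>a\}}\hat a^q\,d\mu\lesssim\sum_{K^*}\kappa^q\mu(K^*)\,\phi_{\hat b|_{K^*}}(\|\hat g\|_{K^*}).
\]
Now $\hat g\le\tau\sum_{k<k_*}[\ww_k]$, $\ k_*\tau\approx1$ and $\hat b\ge b_k$. A coarse cell contains at most $L$ fine cells. By convexity and \eqref{eq:inv},
\begin{align*}
 \mu(K^*)\,\phi_{\hat b|_{K^*}}(\|\hat g\|_{K^*})
 &\lesssim\tau\sum_{k<k_*}\mu(K^*)\,\phi_{b_k|_{K^*}}(\|[\ww_k]\|_{K^*})\\
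 &\lesssim L\tau\sum_{k<k_*}\int_{K^*}\phi_{b_k}(|\EE\ww_k|)\,d\mu .
\end{align*}
Together with Lemma~\ref{lem:phi}(i) and \eqref{eq:S}, this shows that
\[
 \Phi_a(\vv_{k_*})-\Phi_{\hat a}(\vv_{k_*})\le\int_{\{\hat a>a\}}\hat a^q\,d\mu\le CL^{1-\min(\sigma q)}S .
\]

\emph{Step 3: choice of $L$.} By the two inequalities in \eqref{eq:window}, we can fix $L$ so large that $CL^{1-\min(\sigma q)}\le1/3$ and $k_*\le L/2$. The first condition gives
\[
 \langle r,\vv_{k_*}\rangle-\Phi_a(\vv_{k_*})\ge\tfrac23S\ge\tfrac12\GG ,
\]
which completes the induction.

The mesh reached after $j$ steps is visited $k_*^j$ times. It has at most $L^{3-j}N$ elements, since at most three steps have a ratio below $L$. Apart from recursive calls, a visit costs $C(L)$ operations per element. The total cost is at most $C(L)L^3N\sum_j2^{-j}$.
\end{proof}

\subsection{Convergence}\label{sec:outer}
It remains to show that the envelope in \eqref{eq:outer} changes the problem only by an oscillation term.

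\begin{lemma}\label{lem:env}
Let $\vv\in X$ and $g=\varepsilon+|\EE\vv|$. Then
\[
 \|(\MM g)^{q/2}-g^{q/2}\|_{L^2(\mu)}\lesssim\osc(\vv).
\]
\end{lemma}
\begin{proof}
We work on one part. Let $f=g^{q/2}$, and let $\bar f$ and $\bar g$ be the cellwise maxima of $f$ and $g$. By Lemma~\ref{lem:phi},
\[
 |\FF(A)-\FF(B)|\approx(\varepsilon+|A|+|B|)^{q/2-1}|A-B| .
\]
So differences of $f$ are bounded by a multiple of the corresponding differences of $\FF(\EE\vv)$. On a cell $T$, the function $\eta(\xi)\eta(\xi')(\EE\vv(\xi)-\EE\vv(\xi'))$ is a polynomial of bounded degree. Therefore
\begin{align*}
 \bar f-f\le\bar g^{\,q/2-1}(\bar g-g)
 &\le\bar g^{\,q/2-1}\max_{\xi,\xi'\in T}|\EE\vv(\xi)-\EE\vv(\xi')|\\
 &\lesssim\Big(\fint_T\fint_T|\FF(\EE\vv(\xi))-\FF(\EE\vv(\xi'))|^2\Big)^{1/2}.
\end{align*}
Summing over the cells gives $\|\bar f-f\|_{L^2(\mu)}\lesssim\omega_x(\vv,h)+\omega_\zeta(\vv,1/n_z)\le\osc(\vv)$.

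Put $s=\sigma q/2>1/2$. Then $(\MM g)^{q/2}=\mathcal N_2\mathcal N_1\bar f$, where
\[
 \mathcal N_d\varphi(i)=\max_j(1+|i-j|_\infty)^{-ds}\varphi(j)
\]
acts on the horizontal indices for $d=2$ and on the layer index for $d=1$. On the bed, $\mathcal N_1$ is the identity. These operators are subadditive, and they are bounded on $\ell^2$ because their kernels are square summable. Since
\[
 0\le\mathcal N_2\mathcal N_1\bar f-\bar f\le\mathcal N_2(\mathcal N_1\bar f-\bar f)+(\mathcal N_2\bar f-\bar f),
\]
it suffices to bound $\mathcal N_d\bar f-\bar f$ for $d=1,2$. At the index $i$, this function is at most $\max_j(1+|i-j|_\infty)^{-ds}|\bar f(j)-\bar f(i)|$.

Expand the coordinates of $j-i$ in binary, keeping their signs. This gives a path from $i$ to $j$ inside the index box. For each dyadic $r\le|i-j|_\infty$, taken in decreasing order, it has one increment $y\in r\{-1,0,1\}^d$. That increment starts at a point $i+rl$ with $l\in\mathbb Z^d$ and $r|l|_\infty\le|i-j|_\infty$. Let $\Delta_y\bar f=\bar f(\cdot+y)-\bar f$, taken as zero where undefined. Then
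\[
 (\mathcal N_d\bar f-\bar f)(i)\lesssim\sum_rr^{-ds}\sum_y\max_l(1+|l|_\infty)^{-ds}|\Delta_y\bar f(i+rl)| .
\]
By square summability, the norm of the maximum over $l$ is
\[
 \lesssim\|\Delta_y\bar f\|_{L^2(\mu)}\lesssim\|\Delta_yf\|_{L^2(\mu)}+\osc(\vv).
\]
By \eqref{eq:osc} and the definition of $\osc$, this is $\lesssim r\osc(\vv)$ for $d=2$ and $\lesssim r^\alpha\osc(\vv)$ for $d=1$. The dyadic sums converge because $2s>1$, and because $s>\alpha$ in $\Omega$.
\end{proof}

\begin{theorem}[Uniform bounds for the nonlinear solver]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\uu_h$ be the discrete velocity on a mesh as in Section~\ref{sec:disc}, let $\alpha$ satisfy \eqref{eq:alpha}, and let $\theta\in(0,1)$. The parameters of the iteration \eqref{eq:outer} can be chosen so that the following hold.
\begin{enumerate}
\item Each iteration costs at most $CN$ operations.
\item There is $\varrho<1$ such that, for every $\uu^0\in Z$ and $k\ge0$,
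\[
 \dist(\uu^k,\uu_h)\le C\varrho^k\dist(\uu^0,\uu_h)+\theta\osc(\uu_h).
\]
\item Starting from $\uu^0=0$, at most $CN\log N$ operations produce $\tilde\uu\in Z$ with
\[
 \dist(\tilde\uu,\uu)\le(1+\theta)\dist(\uu_h,\uu)+\theta\osc(\uu)+\theta N^{-1}\dist(0,\uu),
\]
where $\uu$ is the exact velocity.
\end{enumerate}
The parameters, $C$ and $\varrho$ depend only on $p$, $p_\bed$, $\alpha$, $\theta$, $R$, $z_\bed$, $\eta$ and the bounds on $\nu_0$. They are independent of $\delta$, $h$, $n_z$, $\beta$, $\varepsilon$, $\varepsilon_\bed$ and $\mathbf f$.
\end{theorem}
\begin{proof}
Part (i) follows from Proposition~\ref{prop:inner}.

Proof of (ii): Let $\mathcal E_k=J(\uu^k)-J(\uu_h)$. By Lemma~\ref{lem:phi}(iii), $\mathcal E_k\approx\dist(\uu^k,\uu_h)^2$. Put
\[
 g=\varepsilon+|\EE\uu^k|,\qquad a=\widetilde\MM(\varepsilon+[\uu^k]),\qquad\rho=-J'(\uu^k),
\]
so that $g\le a\approx\MM g$. Let $\ww$ be the half-solution computed in \eqref{eq:outer}. Then $\Phi_a(\ww)\le\langle\rho,\ww\rangle$, and Lemma~\ref{lem:descent} gives $\mathcal E_k\lesssim\langle\rho,\ww\rangle$.

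We have the pointwise bound
\[
 \phi_g(t)\lesssim\phi_a(t)+\big((\MM g)^{q/2}-g^{q/2}\big)^2 .
\]
Where $2g\ge\MM g$, this follows from Lemma~\ref{lem:phi}(ii). Elsewhere it follows from $\phi_g\le\phi_a+a^q$. By Lemma~\ref{lem:phi}, Lemma~\ref{lem:env} and \eqref{eq:osc}, for $\tau_*\le1$,
\begin{align*}
 \mathcal E_{k+1}&\le\mathcal E_k-\tau_*\langle\rho,\ww\rangle+C\tau_*^{q_-}\Phi_g(\ww)\\
 &\le\mathcal E_k-\tau_*\langle\rho,\ww\rangle+C\tau_*^{q_-}\big(\langle\rho,\ww\rangle+\mathcal E_k+\osc(\uu_h)^2\big).
\end{align*}
Since $q_->1$, for all small $\tau_*$ we obtain $\mathcal E_{k+1}\le(1-c\tau_*)\mathcal E_k+C\tau_*^{q_-}\osc(\uu_h)^2$. Hence
\[
 \mathcal E_k\le(1-c\tau_*)^k\mathcal E_0+C\tau_*^{q_--1}\osc(\uu_h)^2 .
\]
Choosing $\tau_*^{q_--1}$ as a small multiple of $\theta^2$ proves (ii).

Proof of (iii): Apply (ii) with a small multiple $\theta'$ of $\theta$, and take the first $k$ with $C\varrho^k\le\theta'/N$. Then use \eqref{eq:osc} and the triangle inequality.
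\end{proof}

\begin{remark}
The theorem assumes no regularity of the solution. Regularity only determines the size of the oscillation term. If $\omega_x(\uu,t)\le Mt^{\alpha_1}$ and $\omega_\zeta(\uu,t)\le Mt^{\alpha_2}$ with $\alpha_2\le\alpha$, then
\[
 \osc(\uu)\le M(h^{\alpha_1}+n_z^{-\alpha_2}).
\]
The regularity used in a priori estimates for the $p$-Stokes equations is $\FF(\DD\uu)\in W^{1,2}$ \citep{Belenki}. Together with the same condition on the basal parts, it allows $\alpha_1=1$ and $\alpha_2=\alpha$. For Glen's law the term is then of first order in $h$, and of any order below one in $1/n_z$. The $Q_2P_0$ element is itself of first order. We do not prove bounds on $M$ or on $\dist(\uu_h,\uu)$.
\end{remark}

\begin{remark}
The two conditions in \eqref{eq:window} pull in opposite directions. The condition $\sigma p>1$ makes the extra regularization cheap in energy. The condition $\sigma(2-p)<1$ makes the viscosity change between two levels by less than the number of elements does. It also makes the curvature of the bed a lower-order effect in Lemma~\ref{lem:bed}. The two are compatible exactly when $p>1$.
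\end{remark}

\section{Summary and Conclusion}\label{sec:summary}
We have considered the complete nonlinear solve for a grounded ice sheet, discretized with $Q_2P_0$ elements on an extruded mesh. Under Assumption~\ref{ass}, an iteration of linear cost reduces the velocity error at a fixed rate down to a prescribed fraction of an oscillation term. The rate is uniform in the regularization, the aspect ratio of the domain, the flatness of the elements and the values of the basal friction. It therefore covers shear-dominated flow, plug flow and the transitions between them. The weighted \emph{inf-sup} constant of the physical viscosity, which enters the bounds of \citet{HelanowAhlkrona}, plays no role.

Several limitations remain. The uniform geometric rate is not proved below the oscillation term, and no bound is given for the pressure. The vertical order $\alpha=1$ is reached only for $p>4/3$. The constants depend on the coarse grid that resolves the geometry and the friction jumps, and margins of zero thickness and floating shelves are not covered. Finally, the proof needs a large coarsening ratio and small step lengths, and the method has not been tested numerically.

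\end{document}
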